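\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problemP}{Problem $\mathbf{(P)}$}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{An elementary proof of the Euler--Lagrange equation\\
for higher-order problems of Herglotz type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Euler--Lagrange equation and natural boundary
conditions found by Santos, Martins and Torres for higher-order Herglotz
problems, under the original hypotheses. Apart from calculus, it uses only
the local existence theorem for a scalar differential equation.
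Two examples illustrate the argument.
\end{abstract}


\section{Introduction}

In the variational principle of Herglotz \cite{Guenther,Herglotz},
the action $z$ of a trajectory $x$ is defined by
$$
\dot z(t)=L\left(t,x(t),\dot x(t),z(t)\right), \quad t\in[a,b],
\qquad z(a)=\gamma,
$$
and one looks for the trajectories that make $z(b)$ smallest or largest.
When $z$ is absent from $L$, this value is $\gamma+\int_a^b L\,dt$,
and we are back in the classical calculus of variations \cite{GelfandFomin}.
In general, as Herglotz showed, the Euler--Lagrange equation gains one term:
\begin{equation}
\label{eq:Herglotz}
\frac{\partial L}{\partial x}-\frac{d}{dt}\frac{\partial L}{\partial \dot x}
+\frac{\partial L}{\partial z}\frac{\partial L}{\partial \dot x}=0.
\end{equation}
Santos, Martins and Torres \cite{SMT2014} extended \eqref{eq:Herglotz}
to every order $n\geq 1$, in the following setting.

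\begin{problemP}
Given $a<b$ and $\gamma\in\mathbb{R}$, minimize or maximize $z(b)$
over $x\in C^{2n}([a,b],\mathbb{R})$, where
\begin{equation}
\label{eq:ode}
\dot z(t)=L\left(t,x(t),\dot x(t),\ldots,x^{(n)}(t),z(t)\right),
\quad t\in[a,b], \qquad z(a)=\gamma,
\end{equation}
and where all, some or none of the $2n$ boundary values
\begin{equation}
\label{eq:bv}
x^{(k)}(a), \quad x^{(k)}(b), \qquad k=0,\ldots,n-1,
\end{equation}
are prescribed. The standing assumptions are:
\begin{description}
\item[$(H1)$] $L\in C^1(\mathbb{R}^{n+3},\mathbb{R})$;
\item[$(H2)$] along admissible trajectories, $\partial L/\partial z$ and
$\partial L/\partial x^{(j)}$, $j=0,\ldots,n$, are $n$ times
differentiable functions of $t$.
\end{description}
\end{problemP}

We know of two routes to the necessary conditions for $(P)$.
The proof in \cite{SMT2014} differentiates the action of $x+\epsilon\eta$
with respect to $\epsilon$, interchanges the derivatives in $t$ and $\epsilon$,
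and solves the resulting linear equation. It then applies a higher-order
fundamental lemma, proved by induction in \cite{MT2009}. The first two
operations rest, tacitly, on the theorem that solutions of a differential
equation persist on $[a,b]$ and depend differentiably on parameters
\cite[Chapter~V]{Hartman}. The derivations for smooth data in \cite{LGLMR}
and, with $L$ affine in $z$, in \cite{GTF} follow the same plan.
The second route, taken in \cite{SMT2015} for a free right endpoint,
goes through Pontryagin's maximum principle. For $n=1$ there is also a
derivation by Lagrange multipliers in infinite dimensions \cite{LLM}.
Closest in spirit to our argument is the first-order work of Cannarsa, Cheng,
Jin, Wang and Yan \cite[Section~2.3]{CCJWY}. They write an exact linear
equation for the increment of $z$ and pass to the limit by dominated
convergence. They treat absolutely continuous minimizers, under convexity
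and growth conditions and a global bound on $\partial L/\partial z$.

In this paper we keep from \cite{SMT2014} the variations $x+\epsilon\eta$,
the weight $\lambda$ and the intermediate identity \eqref{eq:weak}, but we
need neither the theory of dependence on parameters nor a fundamental lemma.
Instead of differentiating the perturbed action, we construct it in the form
$z+\epsilon v/\lambda$. The right-hand side of the equation for $v$ tends to
a function of $t$ alone. For this reason a single use of the \emph{local}
existence theorem gives both a solution on the whole of $[a,b]$ and the limit
of its final value, with no continuation argument and no Gronwall estimate.
The Euler--Lagrange equation at a given point then follows from Taylor's
formula, by shrinking one explicit variation to that point.

The devices themselves are classical. The substitution is the variation of
constants that puts a perturbation problem in standard form
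\cite[Chapter~1]{SVM}. Shrinking a variation to a point is the idea behind
Volterra's variational derivative (see \cite[Section~7]{GelfandFomin}), and
the limit \eqref{eq:limit} is a case of the differentiation by integration of
Cioranescu and Lanczos (see \cite{DK,Liptaj}). Our contribution is to combine
them into a short and complete proof.

Section~\ref{sec:prelim} fixes the terminology and states the existence
theorem. The Euler--Lagrange equation, which is the main theorem of
\cite{SMT2014}, is proved in Section~\ref{sec:EL}, and the natural boundary
conditions in Section~\ref{sec:NBC}. Two examples are worked out in
Section~\ref{sec:ex}.

We take $x$ to be scalar; for vector-valued $x$ one varies a single component
at a time. Derivatives at $a$ and $b$ are one-sided, and empty sums are zero.


\section{Preliminary results}
\label{sec:prelim}

\begin{definition}
A pair $(x,z)\in C^{2n}([a,b],\mathbb{R})\times C^1([a,b],\mathbb{R})$
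is admissible if it satisfies \eqref{eq:ode} and the prescribed boundary
conditions. It is a solution of $(P)$ if it minimizes or maximizes $z(b)$
among admissible pairs. A function $\eta\in C^{2n}([a,b],\mathbb{R})$ is an
admissible variation if $\eta^{(k)}$ vanishes at each endpoint where
$x^{(k)}$ is prescribed.
\end{definition}

The one result we quote is the Picard--Lindel\"of theorem on a rectangle.
It is the same theorem that allows \eqref{eq:ode} to define $z$ in terms
of $x$ in the first place.

\begin{lemma}[Local existence -- see {\cite[Chapter~II, Theorem~1.1]{Hartman}}]
\label{lem:Picard}
Let $M>0$ and
\begin{equation}
\label{eq:R}
R:=\left\{(t,v): a\leq t\leq b,\ |v|\leq M(b-a)\right\}.
\end{equation}
If $F:R\to[-M,M]$ is continuous, and Lipschitz in $v$, then the problem
$\dot v=F(t,v)$, $v(a)=0$, has a solution $v\in C^1([a,b],\mathbb{R})$
with graph in $R$.
\end{lemma}


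\section{Main results}
\label{sec:main}

Given a solution $(x,z)$ of $(P)$, we write
$X(t):=\left(t,x(t),\ldots,x^{(n)}(t),z(t)\right)$ and
$$
\lambda(t):=\exp\left(-\int_a^t\frac{\partial L}{\partial z}(X(\tau))\,d\tau\right),
\qquad
f_j(t):=\lambda(t)\frac{\partial L}{\partial x^{(j)}}(X(t)),
\quad j=0,\ldots,n.
$$
The function $\lambda$ is positive and of class $C^1$ by $(H1)$,
and each $f_j$ is $n$ times differentiable by $(H2)$.


\subsection{Generalized Euler--Lagrange equation}
\label{sec:EL}

\begin{theorem}[Higher-order Euler--Lagrange equation \cite{SMT2014}]
\label{thm:EL}
Whichever of the values \eqref{eq:bv} are prescribed,
every solution $(x,z)$ of $(P)$ satisfies
\begin{equation}
\label{eq:EL}
\sum_{j=0}^n(-1)^j\frac{d^j}{dt^j}
\left(\lambda(t)\frac{\partial L}{\partial x^{(j)}}(X(t))\right)=0,
\qquad t\in[a,b].
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $\eta$ be an admissible variation. We claim that
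\begin{equation}
\label{eq:weak}
\int_a^b g(t)\,dt=0, \qquad\text{where } g:=\sum_{j=0}^n f_j\,\eta^{(j)}.
\end{equation}
Put $Y=Y(t,v):=\left(0,\eta(t),\ldots,\eta^{(n)}(t),v/\lambda(t)\right)$
and let $\epsilon\neq0$. The derivative of $1/\lambda$ is
$\frac{\partial L}{\partial z}(X)/\lambda$. Hence, for a $C^1$ function $v$,
the pair $(x+\epsilon\eta,\,z+\epsilon v/\lambda)$ is admissible exactly when
\begin{equation}
\label{eq:v}
\dot v=F_\epsilon(t,v):=\lambda\,\frac{L(X+\epsilon Y)-L(X)}{\epsilon}
-\frac{\partial L}{\partial z}(X)\,v, \qquad v(a)=0.
\end{equation}
Let $R$ be the rectangle \eqref{eq:R} with $M:=1+\max|g|$. By the mean value
theorem and the uniform continuity of $\nabla L$ on compact sets,
$$
F_\epsilon(t,v)\longrightarrow
\lambda\,\nabla L(X)\cdot Y-\frac{\partial L}{\partial z}(X)\,v=g(t)
\qquad\text{uniformly on } R \text{ as } \epsilon\to0,
$$
the two terms in $v$ having cancelled. Thus $|F_\epsilon|\leq M$ on $R$ for
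small $|\epsilon|$. Since $F_\epsilon$ and $\partial F_\epsilon/\partial v$
are continuous, Lemma~\ref{lem:Picard} gives a solution $v_\epsilon$
of \eqref{eq:v} on $[a,b]$ with graph in $R$. The corresponding admissible
pair has final value
$$
z(b)+\frac{\epsilon}{\lambda(b)}\int_a^b F_\epsilon(t,v_\epsilon(t))\,dt
=z(b)+\frac{\epsilon}{\lambda(b)}\left(\int_a^b g(t)\,dt+o(1)\right).
$$
As $\epsilon$ may have either sign and $z(b)$ is an extreme value,
\eqref{eq:weak} follows.

\medskip

\emph{Step 2.} Define $\varphi\in C^{2n}(\mathbb{R},\mathbb{R})$ by
$\varphi(\tau):=\left(\tau(1-\tau)\right)^{2n+1}$ on $[0,1]$ and
$\varphi:=0$ elsewhere. Fix $s\in[a,b]$ and take $h\neq0$ with $s+h\in[a,b]$.
The variation $\eta(t):=\varphi((t-s)/h)$ vanishes to order $2n$ at $a$ and
$b$, so it is admissible. With $t=s+h\tau$, identity \eqref{eq:weak} becomes
\begin{equation}
\label{eq:scaled}
\sum_{j=0}^n h^{-j}\int_0^1 f_j(s+h\tau)\,\varphi^{(j)}(\tau)\,d\tau=0.
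\end{equation}
By Taylor's formula with Peano's remainder, $f_j(s+h\tau)=T(\tau)+o(|h|^j)$
as $h\to0$, uniformly in $\tau\in[0,1]$, where $T$ is a polynomial whose
$j$th derivative is the constant $h^jf_j^{(j)}(s)$. Integration by parts gives
$\int_0^1T\varphi^{(j)}d\tau=(-1)^j\int_0^1T^{(j)}\varphi\,d\tau$, and so
\begin{equation}
\label{eq:limit}
h^{-j}\int_0^1 f_j(s+h\tau)\,\varphi^{(j)}(\tau)\,d\tau
\longrightarrow(-1)^jf_j^{(j)}(s)\int_0^1\varphi(\tau)\,d\tau.
\end{equation}
The last integral is positive. Letting $h\to0$ in \eqref{eq:scaled},
we obtain \eqref{eq:EL} at $t=s$.
\end{proof}

\begin{remark}
Step~1 uses only $(H1)$. The pairs built there tend to $(x,z)$ in
$C^{2n}\times C^1$, so the proof also covers local extremizers.
Step~2 uses $(H2)$ only to know that $f_j^{(j)}(s)$ exists. In particular,
it does not require $f_n^{(n)}$ to be continuous or integrable,
neither of which is assumed in $(H2)$.
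\end{remark}

If $L$ is independent of $z$, then $\lambda\equiv1$ and \eqref{eq:EL} is the
classical higher-order equation. If $n=1$, then expanding $f_0-\dot f_1=0$
and dividing by $\lambda$ gives Herglotz's result.

\begin{corollary}[See \cite{Guenther,Herglotz}]
For $n=1$, equation \eqref{eq:Herglotz} holds on $[a,b]$
along every solution of $(P)$.
\end{corollary}


\subsection{Generalized natural boundary conditions}
\label{sec:NBC}

The conditions at a free endpoint follow from \eqref{eq:weak} and
\eqref{eq:EL} by the classical telescoping identity for the Ostrogradsky
momenta
$$
p_k:=\sum_{j=1}^{n-k}(-1)^{j-1}f_{k+j}^{(j-1)}, \qquad k=-1,0,\ldots,n.
$$
Up to a constant factor, $p_0,\ldots,p_{n-1}$ are the adjoint variables
used in \cite{SMT2015}.

\begin{theorem}[Natural boundary conditions \cite{SMT2014}]
\label{thm:NBC}
Let $(x,z)$ be a solution of $(P)$, let $t_0\in\{a,b\}$ and
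$k\in\{0,\ldots,n-1\}$. If $x^{(k)}(t_0)$ is not prescribed,
then $p_k(t_0)=0$, that is,
$$
\sum_{j=1}^{n-k}(-1)^{j-1}\frac{d^{j-1}}{dt^{j-1}}
\left(\lambda(t)\frac{\partial L}{\partial x^{(k+j)}}(X(t))\right)
\Bigg\vert_{t=t_0}=0.
$$
\end{theorem}

\begin{proof}
For $i=0,\ldots,n$, the function $p_i$ is differentiable and
$f_i=p_{i-1}+\dot p_i$. Moreover, $p_n=0$ by definition and $p_{-1}=0$ by
Theorem~\ref{thm:EL}. The continuous function $g$ of \eqref{eq:weak}
is therefore
$$
g=\sum_{i=0}^n\left(p_{i-1}+\dot p_i\right)\eta^{(i)}
=\frac{d}{dt}\sum_{i=0}^{n-1}p_i\,\eta^{(i)},
\qquad\text{whence}\qquad
\left[\sum_{i=0}^{n-1}p_i\,\eta^{(i)}\right]_a^b=0
$$
for every admissible variation $\eta$. Let $t_1$ be the other endpoint, and take
$$
\eta(t):=(t-t_0)^k\left(1-\left(\frac{t-t_0}{t_1-t_0}\right)^n\right)^n.
$$
This polynomial has a zero of order $n$ at $t_1$ and equals
$(t-t_0)^k+O(|t-t_0|^n)$ near $t_0$. Among the values $\eta^{(i)}(a)$ and
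$\eta^{(i)}(b)$ with $i<n$, the only nonzero one is thus $\eta^{(k)}(t_0)=k!$.
Hence $\eta$ is admissible, and $p_k(t_0)=0$.
\end{proof}


\section{Illustrative examples}
\label{sec:ex}

Both problems below come from \cite{SMT2014}. The first shows that the
existence of the perturbed action on $[a,b]$, obtained in Step~1,
does need a proof.

\begin{example}
Minimize $z(1)$ subject to
$$
\dot z=\ddot x^2+z^2, \quad z(0)=\tfrac12, \quad
x(0)=0, \quad \dot x(0)=x(1)=\dot x(1)=1.
$$
Every admissible pair has $z>0$ and $\frac{d}{dt}(1/z)\leq-1$,
so that $z(1)\geq1$ and $z(1/2)<2$. The first inequality shows that
$x(t)=t$, $z(t)=1/(2-t)$ is a solution. The second shows that the action of
$x+\epsilon\eta$ fails to exist on all of $[0,1]$ once
$\epsilon^2\int_0^{1/2}\ddot\eta^2\,dt\geq3/2$.
Here $\lambda(t)=(1-t/2)^2$ and $g=0$, and \eqref{eq:v} reads
$$
\dot v=\epsilon\left(\lambda\ddot\eta^2+\frac{v^2}{\lambda}\right),
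\qquad v(0)=0.
$$
Since $1/4\leq\lambda\leq1$, Lemma~\ref{lem:Picard} applies with $M=1$
whenever $|\epsilon|\leq1/(4+\max\ddot\eta^2)$.
\end{example}

The second problem has a free boundary value.

\begin{example}
Minimize $z(1)$ subject to
$$
\dot z=\ddot x^2+z, \quad z(0)=1, \quad x(0)=0, \quad \dot x(0)=x(1)=1.
$$
Now $\lambda(t)=e^{-t}$, $f_0=f_1=0$ and $p_1=f_2=2e^{-t}\ddot x$.
Along a solution, $f_2$ is affine by Theorem~\ref{thm:EL} and vanishes at
$t=1$ by Theorem~\ref{thm:NBC}. Thus $\ddot x(t)=A(1-t)e^t$ for some constant
$A$. The boundary conditions give
$$
0=x(1)-x(0)-\dot x(0)=\int_0^1(1-t)\,\ddot x(t)\,dt
=A\int_0^1(1-t)^2e^t\,dt.
$$
Hence $A=0$, and we recover the extremal $x(t)=t$, $z(t)=e^t$
found in \cite{SMT2014}.
\end{example}


\begin{thebibliography}{99}

\bibitem{CCJWY}
P. Cannarsa, W. Cheng, L. Jin, K. Wang and J. Yan,
Herglotz' variational principle and Lax--Oleinik evolution,
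J. Math. Pures Appl. {\bf 141} (2020), 99--136. arXiv:1907.05769

\bibitem{DK}
E. Diekema and T. H. Koornwinder,
Differentiation by integration using orthogonal polynomials, a survey,
J. Approx. Theory {\bf 164} (2012), 637--667. arXiv:1102.5219

\bibitem{GelfandFomin}
I. M. Gelfand and S. V. Fomin,
{\it Calculus of variations}, Prentice-Hall, Englewood Cliffs, NJ, 1963.

\bibitem{GTF}
T. M. N. Gon\c{c}alves, D. F. M. Torres and G. S. F. Frederico,
Invariantised Euler--Lagrange equations and conserved quantities for
nonconservative Herglotz variational problems, preprint, 2026. arXiv:2605.29065

\bibitem{Guenther}
R. B. Guenther, C. M. Guenther and J. A. Gottsch,
{\it The Herglotz lectures on contact transformations and Hamiltonian systems},
Lecture Notes in Nonlinear Analysis, Vol.~1,
Juliusz Schauder Center for Nonlinear Studies, Toru\'n, 1996.

\bibitem{Hartman}
P. Hartman, {\it Ordinary differential equations}, Wiley, New York, 1964.

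\bibitem{Herglotz}
G. Herglotz, {\it Ber\"uhrungstransformationen},
Lectures at the University of G\"ottingen, 1930.

\bibitem{LGLMR}
M. de Le\'on, J. Gaset, M. La\'inz, M. C. Mu\~noz-Lecanda and N. Rom\'an-Roy,
Higher-order contact mechanics,
Ann. Physics {\bf 425} (2021), 168396. arXiv:2009.12160

\bibitem{LLM}
M. de Le\'on, M. Lainz and M. C. Mu\~noz-Lecanda,
The Herglotz principle and vakonomic dynamics, 2021. arXiv:2106.02404

\bibitem{Liptaj}
A. Liptaj,
Maximal generalization of Lanczos' derivative using one-dimensional integrals,
2019. arXiv:1906.04921

\bibitem{MT2009}
N. Martins and D. F. M. Torres,
Calculus of variations on time scales with nabla derivatives,
Nonlinear Anal. {\bf 71} (2009), e763--e773. arXiv:0807.2596

\bibitem{SVM}
J. A. Sanders, F. Verhulst and J. Murdock,
{\it Averaging methods in nonlinear dynamical systems},
2nd ed., Springer, New York, 2007.

\bibitem{SMT2014}
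S. P. S. Santos, N. Martins and D. F. M. Torres,
Higher-order variational problems of Herglotz type,
Vietnam J. Math. {\bf 42} (2014), no.~4, 409--419. arXiv:1309.6518

\bibitem{SMT2015}
S. P. S. Santos, N. Martins and D. F. M. Torres,
Noether's theorem for higher-order variational problems of Herglotz type,
Discrete Contin. Dyn. Syst., Suppl. (Proceedings of the 10th AIMS Conference),
2015. arXiv:1507.05911

\end{thebibliography}

\end{document}
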